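\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\let\epsilon\varepsilon
\let\phi\varphi
\def\N{\mathbb N}
\def\S{\mathcal S}
\def\Erg{\mathcal E}
\def\R{\mathcal R}
\def\Z{\mathcal Z}
\def\T{\mathbb T}
\def\E{\mathbf E}
\def\cl{\operatorname{cl}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{A criterion and an optimal test\\ for hidden detailed balance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe a finite-valued sample $X_1,\dots,X_n$ from a stationary ergodic
process and ask whether the process is a function of a stationary reversible
Markov chain. The chain is hidden, its state space is an arbitrary standard
Borel space, and nothing is assumed about its mixing. We construct a test whose
Type I error is at most $\alpha$ for every $n$, and which, with probability 1,
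rejects every other stationary ergodic process from some $n$ on. Against each
such process its p-value decays exponentially, and no test has a larger
exponent. The same holds for the hypothesis that the hidden chain violates
detailed balance by at most a given factor. Among the hypotheses specified by
the distribution of the dissipation in one hidden step, these are the only
nontrivial ones that admit a consistent test in this sense. In the reversible
case we also characterize the null by invariant colourings of a tree, and attain
the optimal exponent with a test that runs in quasi-linear time.
\end{abstract}
\centerline{\em Keywords: Hypothesis testing, ergodic processes, hidden Markov
processes, reversibility.}

\section{Introduction}
A sample $X_1,\dots,X_n$ over a finite alphabet $A$ is drawn from an unknown
stationary ergodic process. We want to know whether it could be the record of a
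system in equilibrium, that is, whether $X_t=\ell(Z_t)$ for some function $\ell$
and some stationary Markov chain $Z_t$ that satisfies detailed balance. No model
of the chain is given. It may have a continuum of states and it may mix
arbitrarily slowly.

We use the notion of consistency studied by Ryabko \cite{ry09}. A test is
{\em consistent} if, at each level $\alpha$, its probability of rejecting is at
most $\alpha$ for all sample sizes and all processes in the null, while every
other stationary ergodic process is almost surely rejected for all large $n$.

There are two reasons to doubt that such a test exists. Every stationary process
is a function of some Markov chain, so once the number of states is unrestricted,
only reversibility is left to constrain the data. And the obvious consequence of
reversibility, the symmetry of the observed process under time reversal, neither
implies the hypothesis nor admits a consistent test itself (Section~\ref{s:ex}).

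\noindent{\bf Prior work.}
By the criterion of \cite{ry09}, a family of ergodic processes has a consistent
test exactly when it contains almost all ergodic components of each of its limit
points. This is applied there to hidden Markov processes with at most $k$ states;
a weaker form of consistency for these was obtained in \cite{kie93}. The search
for efficient tests is explicitly left aside in \cite{ry09}. Several basic
nonparametric hypotheses, among them homogeneity and independence, cannot be
tested consistently \cite{ry19,yao}.

Hidden detailed balance has mostly been studied in biophysics and stochastic
thermodynamics. The usual methods look for an asymmetry in time of the observed
signal \cite{rm,rp,mbhp}, although a symmetric signal can come from a model
without detailed balance \cite{ell}. The work closest to ours is that of Skinner
and Dunkel \cite{sd}, who minimize the entropy production over hidden networks of
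any size that match given two-step statistics, and so detect some time-symmetric
alternatives. Ehrich \cite{ehr} matches all the statistics when the number of
hidden states is known. These are bounds in terms of exact probabilities; they do
not provide a test with a guaranteed level that detects all alternatives. The
idea that reversibility can replace mixing appears in the forward--backward
martingale method \cite{lz} and in the outlier test of \cite{cfp}. For optimal
exponents of composite nulls with independent data, see \cite{rr,ds}.

\noindent{\bf The results.}
Call the {\em force} of a hidden transition the absolute value of the logarithm
of the ratio between its stationary probability and that of the opposite
transition. Let $\R_a$ be the set of processes that are functions of a stationary
Markov chain with all forces at most $a$. Thus $\R_0$ is hidden detailed balance.
The next sections make the following statement precise.

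\noindent{\bf Theorem.} For each finite $a$ there is a consistent test for
$\R_a$ whose p-value, against every stationary ergodic alternative, decays at a
positive exponential rate that no test can exceed. Conversely, if a family of
ergodic processes is specified by a condition on the distribution of the hidden
force and has a consistent test, then it consists of the ergodic members of some
$\R_a$, or of all ergodic processes.

So the largest hidden force can be tested, whereas a positive bound on the mean
entropy production cannot. Consistency extends to real-valued observations. We
also show that $\R_0$ consists of the processes seen along a ray in an invariant
random colouring of the tree of infinite degree, and we prove finite-sample
inequalities whose constants do not involve the hidden chain. Together these
give a test for $\R_0$ with the optimal exponent and quasi-linear running time.

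The central step is Lemma~\ref{l:stab}: even after conditioning on a rare event,
the expected frequencies of a process in $\R_a$ are close to the probabilities of
{\em another} process in $\R_a$. Its proof runs Marton's entropy argument
\cite{mar} in both directions of time. The test itself combines universal coding,
as in \cite{ra}, with the reverse information projection \cite{ghk}. Other
borrowed ideas are credited where they are used.

All the results concern discrete time and a hidden chain in its stationary
regime. The guarantees under the alternative are asymptotic, and we make no claim
that the optimal tests are practical at moderate sample sizes.

\section{Preliminaries}\label{s:prel}
The alphabet $A$ is finite, with $|A|\ge2$, unless stated otherwise. Logarithms
are natural. We write $X_{1..n}$ for $X_1,\dots,X_n$, and $\rho(x)$ for the
probability that a process $\rho$ begins with the word $x$. For $B\in A^k$ and
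$k\le n$, the frequency $\nu(X_{1..n},B)$ is the fraction of the $n-k+1$ windows
of length $k$ that equal $B$. The stationary processes form a set $\S$, and the
stationary ergodic ones a subset $\Erg$. We give $\S$ the topology of the
distributional distance: $\rho_j\to\rho$ if $\rho_j(x)\to\rho(x)$ for all words
$x$. It is compact. The entropy rate of $\mu$ is $h(\mu)$, and
$$
D_n(\mu\|\rho):=\sum_{x\in A^n}\mu(x)\log\frac{\mu(x)}{\rho(x)} .
$$

A {\bf test} is a family of maps $\phi^\alpha$, $\alpha\in(0,1)$, from words to
$\{0,1\}$, the value 1 meaning rejection. It is {\em valid} for $H\subset\S$ if
$\rho(\phi^\alpha(X_{1..n})=1)\le\alpha$ for all $\rho\in H$, $n$ and $\alpha$.

\begin{definition}[consistency, \cite{ry09}]
A test is consistent for $H\subset\Erg$ if it is valid for $H$ and, for all
$\mu\in\Erg\setminus H$ and all $\alpha$, $\mu$-almost surely
$\phi^\alpha(X_{1..n})=1$ for all large $n$.
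\end{definition}

A {\bf model} is a triple $(\Z,Q,\ell)$, where $\Z$ is a standard Borel space,
$Q$ is a probability measure on $\Z\times\Z$ whose two marginals are the same
measure $\pi$, and $\ell:\Z\to A$ is measurable. It determines the stationary
Markov chain with $(Z_t,Z_{t+1})\sim Q$, and {\em generates} the process
$X_t=\ell(Z_t)$. The chain need not be ergodic. Let $Q^\top$ be the image of $Q$
under the exchange of coordinates. The transition kernels of $Q$ and $Q^\top$ are
denoted $P$ and $P^*$; they are adjoint contractions of $L^2(\pi)$. A model is
{\em positive} if $\Z$ is finite and $Q$ charges every pair of states. A positive
model generates an ergodic process.

\begin{definition}[force]
The force of a model is the function
$$
F:=\Big|\log\frac{dQ}{dQ^\top}\Big|\in[0,\infty],
$$
the ratio being that of the densities with respect to $Q+Q^\top$. The force
distribution is the law of $F(Z_1,Z_2)$. For $a\in[0,\infty]$, let $\R_a$ be the
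set of processes generated by models with $F(Z_1,Z_2)\le a$ almost surely.
\end{definition}

For finite $a$ the condition says that $Q\le e^aQ^\top$, and for $a=0$ it is
detailed balance. Taking $Z_t=(X_t,X_{t+1},\dots)$ shows that $\R_\infty=\S$. The
mean entropy production of a model, which is the divergence of $Q$ from $Q^\top$,
equals $\E[F\tanh(F/2)]$. Random emissions are covered by the definition:
appending i.i.d.\ noise to the state does not change the force distribution.

\section{Main results}\label{s:main}
Fix $a<\infty$. The set $\R_a$ is convex and compact (Lemma~\ref{l:closed}). Let
$U$ be a mixture, with positive weights, of all stationary Markov processes on
$A$ of all finite orders with positive rational transition probabilities. For
each $n$ choose $\rho_n^*\in\R_a$ that minimizes $D_n(U\|\rho)$. The minimum is
finite, since $\R_a$ contains the uniform i.i.d.\ process. Define
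$$
V_n:=\frac{U(X_{1..n})}{\rho_n^*(X_{1..n})},\qquad
\psi_a^\alpha(X_{1..n}):=
\begin{cases}1&\text{if }V_n\ge n(n+1)/\alpha,\\0&\text{otherwise.}\end{cases}
$$
For $a=\infty$ let $\psi_\infty^\alpha:=0$. All proofs are in
Section~\ref{s:proofs}.

\begin{theorem}[optimal test]\label{th:opt}
Let $0\le a<\infty$.
\begin{itemize}
\item[(i)] $\rho(\psi_a^\alpha(X_{1..n})=1\text{ for some }n)\le\alpha$ for all
$\rho\in\R_a$ and $\alpha\in(0,1)$.
\item[(ii)] For every $\mu\in\Erg$ the limit
$$
I_a(\mu):=\lim_{n\to\infty}\frac1n\min_{\rho\in\R_a}D_n(\mu\|\rho)
$$
exists, and $\frac1n\log V_n\to I_a(\mu)$ $\mu$-a.s. Moreover, $I_a(\mu)>0$ if
and only if $\mu\notin\R_a$. In particular, $\psi_a$ is consistent for
$\R_a\cap\Erg$.
\item[(iii)] Let $\phi$ be any test valid for $\R_a\cap\Erg$, let $\mu\in\Erg$
and $r>I_a(\mu)$. Then $\mu$-a.s.\ $\phi^{\exp(-nr)}(X_{1..n})=0$ for all large
$n$.
\end{itemize}
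\end{theorem}

By (ii), the test $\psi_a$ eventually rejects at level $e^{-nr}$ whenever
$0<r<I_a(\mu)$. So a single test has the best exponent against all ergodic
alternatives at once.

Next we determine which hypotheses about the hidden force can be tested. Let
$\Lambda$ be any nonempty set of probability distributions on $[0,\infty]$.
Denote by $H(\Lambda)$ the set of ergodic processes generated by some model whose
force distribution is in $\Lambda$. Let $a(\Lambda)$ be the least
$a\in[0,\infty]$ such that all members of $\Lambda$ are concentrated on $[0,a]$.

\begin{theorem}[criterion]\label{th:crit}
Let $a=a(\Lambda)$. The smallest subset of $\Erg$ that contains $H(\Lambda)$ and
has a consistent test is $\R_a\cap\Erg$. Hence the following are equivalent:
\begin{itemize}
\item[(i)] some test is consistent for $H(\Lambda)$;
\item[(ii)] $\psi_a$ is consistent for $H(\Lambda)$;
\item[(iii)] $H(\Lambda)=\R_a\cap\Erg$.
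\end{itemize}
\end{theorem}

Membership in $\R_0$ can be expressed without hidden states. Let $\T$ be the tree
in which every vertex has countably infinitely many neighbours, and fix a ray
$v_1,v_2,\dots$ of distinct vertices in it. A random colouring $(Y_v)_{v\in\T}$
with values in $A$ is {\em invariant} if its law is preserved by all
automorphisms of $\T$.

\begin{theorem}[description of the null]\label{th:tree}
A process belongs to $\R_0$ if and only if it is the law of
$Y_{v_1},Y_{v_2},\dots$ for some invariant random colouring of $\T$.
\end{theorem}

Finally, consistency does not depend on the alphabet being finite.

\begin{corollary}\label{c:real}
Let $A$ be any standard Borel space, and define $\Erg$ and $\R_a$ as before. For
every $a<\infty$ there is a consistent test for $\R_a\cap\Erg$.
\end{corollary}

\section{Examples}\label{s:ex}
{\bf Mean entropy production.} Consider the hypothesis that the process has a
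model with mean entropy production at most $s$, where $0<s<\infty$. Here
$a(\Lambda)=\infty$, so by Theorem~\ref{th:crit} the only family that contains
$H(\Lambda)$ and has a consistent test is $\Erg$. But $H(\Lambda)\ne\Erg$.
Indeed, if the force is a.s.\ finite, then given $Z_2$ the states $Z_1$ and $Z_3$
are independent and have equivalent laws. Hence $X_1=X_3$ with positive
probability, which fails for the periodic process that repeats $0011$. So there
is no consistent test for any $s>0$, although there is one for $s=0$.

{\bf Observed time symmetry.} Let $\mu$ be generated by a positive model $Q$. Put
$Q/2$ and $Q^\top/2$ on two copies of its state space, and at each step redraw
the state from the stationary law with probability $\epsilon$. The resulting
process is ergodic and symmetric under time reversal. As $\epsilon\to0$ it tends
to a process that dominates $\mu/2$. By Lemmas~\ref{l:closed} and~\ref{l:nec}, a
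family that contains the time-symmetric ergodic processes and has a consistent
test must be all of $\Erg$. The process that repeats $001011$ is not symmetric,
so time symmetry has no consistent test.

{\bf A force that leaves no asymmetry.} Let $A=\{-1,1\}$. In a positive model
with force at most $b$ we have $|P-P^*|\le\tanh(b/2)(P+P^*)$ entrywise, so
$$
\E X_1X_3=\langle P^*\ell,P\ell\rangle
=\tfrac14\|(P+P^*)\ell\|_2^2-\tfrac14\|(P-P^*)\ell\|_2^2\ge-\tanh^2(b/2).
$$
By Lemma~\ref{l:closed} the inequality holds on all of $\R_b$. Now let $Z_t$ walk
on the integers modulo 4, stepping up with probability $e^a/(1+e^a)$ and down
otherwise, and let $\ell$ be 1 on $\{0,1\}$ and $-1$ on $\{2,3\}$ (a similar
clock appears in \cite{sd}). The map $z\mapsto1-z$ shows that the observed
process is time-symmetric. Yet $\E X_1X_3=-\tanh^2(a/2)$, so it lies in $\R_a$
and in no $\R_b$ with $b<a$. In particular, the families $\R_a$ are all distinct.

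{\bf Confidence bounds for the force.} Let $a(\mu):=\inf\{a:\mu\in\R_a\}$.
Enumerate the nonnegative rationals as $a_1,a_2,\dots$, and let $\hat a_n$ be the
largest $a_j$, $j\le n$, for which $\psi_{a_j}$ rejects $X_{1..n}$ at level
$\alpha2^{-j}$, or 0 if there is none. For every $\mu\in\Erg$, inequality
\eqref{eq:level} below gives $\sum_n\mu(\hat a_n>a(\mu))\le\alpha$. So $\hat a_n$
is a lower confidence bound for the largest hidden force, valid for all $n$
simultaneously. By the Borel--Cantelli lemma and Theorem~\ref{th:opt}(ii), it
converges to $a(\mu)$ almost surely.

{\bf Markov alternatives.} If $\mu\in\Erg$ is a first-order Markov chain on $A$,
then
\begin{equation}\label{eq:js}
I_0(\mu)=\sum_{x,y\in A}\mu(xy)\log f(x,y),\qquad
f(x,y):=\frac{2\mu(xy)}{\mu(xy)+\mu(yx)},
\end{equation}
with $0/0:=1$. The upper bound is given by the reversible chain with pair law
$(\mu(xy)+\mu(yx))/2$. For the lower bound, take a positive reversible model and
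let $T(z,z'):=P(z,z')f(\ell(z),\ell(z'))$. This kernel is nonnegative and
$T+T^*=2P$, so its numerical radius
$w(T):=\sup_{\|u\|_2=1}|\langle u,Tu\rangle|$ on complex $L^2(\pi)$ is at most 1.
Berger's inequality $w(T^n)\le w(T)^n$ (see \cite{pea}) gives
$\E_\rho\prod_{t<n}f(X_t,X_{t+1})\le1$. This extends to all $\rho\in\R_0$ by
Lemma~\ref{l:closed}, and Jensen's inequality then gives
$D_n(\mu\|\rho)\ge(n-1)\E_\mu\log f$. Thus, against a Markov alternative,
admitting arbitrary hidden states into the null does not lower the exponent.

\section{Finite-sample bounds and fast testing}\label{s:fast}
Any linear inequality satisfied by the probabilities of the processes in the null
can be turned into a test with an explicit threshold. Put $c_0:=1$, and
$c_a:=1+2\coth(a/2)$ for $0<a<\infty$.

\begin{theorem}[finite-sample bounds]\label{th:fin}
Let $n\ge k\ge2$.
\begin{itemize}
\item[(i)] Let $a<\infty$, and let $f:A^k\to[-1,1]$ satisfy
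$\E_\rho f(X_{1..k})\le0$ for all $\rho\in\R_a$. Then, for all $\rho\in\R_a$ and
$\alpha\in(0,1)$,
$$
\rho\bigg(\sum_{B\in A^k}f(B)\nu(X_{1..n},B)>
3kc_a\Big(\sqrt{\tfrac{2\log(1/\alpha)}n}+\tfrac2n\Big)\bigg)\le\alpha .
$$
\item[(ii)] Let $f:A^k\to[0,\infty)$ satisfy $\E_\rho f(X_{1..k})\le1$ for all
$\rho\in\R_0$. Then, for all $\rho\in\R_0$,
$$
\E_\rho\prod_{t=1}^{n-k+1}\Big(\frac{f(X_{t..t+k-1})}{6k^2}\Big)^{1/k}\le1 .
$$
\end{itemize}
\end{theorem}

For instance, with $A=\{-1,1\}$ one may reject $\R_0$ at level $\alpha$ when the
average of $X_tX_{t+2}$ is below $-9(\sqrt{2\log(1/\alpha)/n}+2/n)$. Part (ii)
says that evidence against $\R_0$ from different blocks can be multiplied as if
the blocks were independent, at a cost polynomial in their length. (For the role
of such product properties in Stein-type lemmas, see \cite{fff}.) It leads to the
last result.

\begin{theorem}[fast testing]\label{th:fast}
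There is a test $\chi$, valid for $\R_0$, with the following properties. For each
rational $\alpha$, the value $\chi^\alpha(X_{1..n})$ is computable in time
$n(\log n)^{O(1)}$. For every $\mu\in\Erg$ and $0<r<I_0(\mu)$, $\mu$-a.s.\ for
all large $n$ the test rejects $X_{1..n}$ at all levels $\alpha\ge e^{-nr}$.
\end{theorem}

\section{Proofs}\label{s:proofs}
We begin with four lemmas.

\begin{lemma}[closedness and approximation]\label{l:closed}
Let $a\in[0,\infty]$.
\begin{itemize}
\item[(i)] The set $\R_a$ is convex and closed. This also holds, with respect to
weak convergence, when $A$ is a compact metric space.
\item[(ii)] Every $\rho\in\R_a$ is a limit of processes generated by positive
models whose largest force is less than $a$ (equal to $0$, if $a=0$).
\end{itemize}
\end{lemma}

To pass to the limit in models with different state spaces, we replace each state
by the list of all the predictions that can be made from it. Similar compactness
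arguments are used for limits of graphs and operators \cite{bs}.

\begin{proof}
(i) We may assume $a<\infty$. A mixture of two processes is generated by the
disjoint union of their models, which gives convexity.

Let $\mathcal G$ be a countable dense set of continuous functions $A\to[0,1]$.
Define {\em terms} recursively: each $g\in\mathcal G$ is a term, and if $s,t$ are
terms, then so are the formal expressions $st$ and $\mathsf Pt$. There are
countably many terms. Let $\Omega$ be the compact metrizable space of all
$\omega=(x,(\omega_t)_t)$, with $x\in A$ and $\omega_t\in[0,1]$, such that
$\omega_g=g(x)$ and $\omega_{st}=\omega_s\omega_t$. Give $\omega$ the label $x$.
Call a model on $\Omega$ {\em canonical} if
\begin{equation}\label{eq:can}
\int\phi(\omega)\,(\omega'_t-\omega_{\mathsf Pt})\,dQ(\omega,\omega')=0
\end{equation}
for all terms $t$ and all continuous $\phi$. In a canonical model
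$\E[(Z_2)_t\mid Z_1]=(Z_1)_{\mathsf Pt}$. By the Markov property it follows that,
for $g_1,\dots,g_n\in\mathcal G$,
\begin{equation}\label{eq:word}
\E\prod_{i=1}^ng_i(X_i)=\int\omega_t\,d\pi,\qquad\text{where }
t=g_1\mathsf P(g_2\mathsf P(\cdots\mathsf Pg_n)).
\end{equation}

In an arbitrary model, each term defines a function $\Z\to[0,1]$, if we read $g$
as $g\circ\ell$ and $\mathsf P$ as the transition operator. Together with $\ell$,
these functions map $\Z$ into $\Omega$. The image of $Q$ is canonical. By
\eqref{eq:word} it generates the same process, and it inherits the inequality
$Q\le e^aQ^\top$. So $\R_a$ is the set of processes generated by canonical models
that satisfy this inequality. Equality of the marginals, the inequality and
\eqref{eq:can} are all preserved by weak limits on $\Omega\times\Omega$, so these
models form a compact set. By \eqref{eq:word} the generated process depends
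continuously on the canonical model. Hence $\R_a$ is compact.

(ii) Take a model of $\rho$ with force at most $a$. Choose increasing finite
partitions of $\Z$ that generate its $\sigma$-algebra and on whose cells $\ell$
is constant, and let $\Pi_j$ be the corresponding conditional expectations in
$L^2(\pi)$. The image of $Q$ on the cells of positive measure is a finite model
with force at most $a$ and transition operator $\Pi_jP\Pi_j$. These contractions
converge strongly to $P$. Since
$$
\rho(x_{1..n})=\int 1_{\ell=x_1}P(1_{\ell=x_2}P(\cdots P1_{\ell=x_n}))\,d\pi ,
$$
the generated processes converge to $\rho$. Finally, in a finite model replace
$Q$ by $(1-\epsilon)Q+\epsilon\,\pi\otimes\pi$. This model is positive, zero
forces remain zero, and the other forces strictly decrease. Let $\epsilon\to0$.
\end{proof}

The next lemma is the only part of the criterion of \cite{ry09} that we need.

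\begin{lemma}\label{l:nec}
Suppose that $H\subset\Erg$ has a consistent test. If $\rho\in\cl H$,
$\mu\in\Erg$ and $\rho\ge w\mu$ for some $w>0$, then $\mu\in H$.
\end{lemma}
\begin{proof}
By continuity the test is valid for $\cl H$. At level $w/2$ it therefore rejects
with $\mu$-probability at most $1/2$, for every $n$. By consistency, $\mu\in H$.
\end{proof}

\begin{lemma}[stability]\label{l:stab}
Let $a<\infty$, $\rho\in\R_a$ and $n\ge2$, and let $\lambda$ be a distribution on
$A^n$ with $D:=D_n(\lambda\|\rho)<\infty$. There is $\rho'\in\R_a$ such that, for
all $k\le n$,
$$
\sum_{B\in A^k}\big|\E_\lambda\nu(X_{1..n},B)-\rho'(B)\big|\le3kc_a\eta,
\qquad\text{where }\eta:=\sqrt{2D/n}+2/n .
$$
\end{lemma}

A change of measure with small entropy per step can completely alter where the
hidden chain spends its time. It can hardly alter the forward and backward
transition rules, and a bound on the force is a relation between these two rules
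alone.

\begin{proof}
By Lemma~\ref{l:closed} it suffices to treat a process $\rho$ generated by a
positive model with force at most $a$. Indeed, along an approximating sequence
the divergences converge to $D$, and a subsequence of the corresponding processes
$\rho'$ converges in $\R_a$. In such a model $P\le e^aP^*$ entrywise. In this
proof $\|\cdot\|$ is the $\ell^1$ norm, and $mP^{(k)}$ is the law of a path of
$k$ states with initial law $m$ and kernel $P$. We write $m\otimes P$ for
$mP^{(2)}$.

Let $M$ be the law on $\Z^n$ that has density $\lambda(X_{1..n})/\rho(X_{1..n})$
with respect to the law of $Z_{1..n}$. Under $M$ the labels have law $\lambda$,
and the divergence of $M$ from the law of $Z_{1..n}$ is $D$. For $t<n$ put
$$
\delta_t:=\E_M\big\|M(Z_{t+1}\in\cdot\mid Z_{1..t})-P(Z_t,\cdot)\big\| .
$$
The chain rule and the inequalities of Pinsker and Jensen give
$\sum_t\delta_t^2\le2D$, so $\frac1n\sum_t\delta_t\le\sqrt{2D/n}$.

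Under $M$, let $m_t$ be the law of $Z_t$ and $L_t$ the law of $Z_{t..t+k-1}$. Let
$m$ be the average of $m_1,\dots,m_n$, and $L$ the average of
$L_1,\dots,L_{n-k+1}$. Replacing one transition at a time gives
$\|L_t-m_tP^{(k)}\|\le\delta_t+\dots+\delta_{t+k-2}$. Since
$L=\frac1n\sum_tL_t+\frac{k-1}nL$, we obtain
\begin{equation}\label{eq:blocks}
\|L-mP^{(k)}\|\le(k-1)\sqrt{2D/n}+2(k-1)/n=(k-1)\eta .
\end{equation}

Set $Z_{n+1}:=Z_1$, and let $N$ be the average over $t\le n$ of the laws of
$(Z_t,Z_{t+1})$ under $M$. Both marginals of $N$ equal $m$, and
\begin{equation}\label{eq:both}
\|N-m\otimes P\|\le\eta,\qquad\|N^\top-m\otimes P^*\|\le\eta .
\end{equation}
In the first inequality the pair with index $t<n$ contributes at most
$\delta_t/n$, and the last pair at most $2/n$. The second is the first applied to
the reversed sequence: reversal does not change the divergence, and it turns the
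original chain into the chain with kernel $P^*$.

We now find a measure $Q'$ with equal marginals and total mass 1 such that
\begin{equation}\label{eq:repair}
Q'\le e^aQ'^\top,\qquad\|Q'-m\otimes P\|\le c_a\eta .
\end{equation}
If $a=0$, then $P=P^*$ and we take $Q'=(N+N^\top)/2$. If $a>0$, let
$G:=(N-e^aN^\top)^+$. Because $P\le e^aP^*$,
$$
G\le(N-m\otimes P)^++e^a(m\otimes P^*-N^\top)^+ ,
$$
so $\|G\|\le(1+e^a)\eta/2$ by \eqref{eq:both}. The symmetric measure
$G':=(G+G^\top)/(e^a-1)$ has mass at most $\eta\coth(a/2)$, and
$N+G'\le e^a(N^\top+G')$. Take $Q':=(N+G')/(1+\|G'\|)$. Then
$\|Q'-N\|\le2\|G'\|$, and \eqref{eq:repair} follows.

Let $\pi'$ and $P'$ be the marginal and a transition kernel of $Q'$. From
\eqref{eq:repair} we get $\|\pi'-m\|\le c_a\eta$ and
$\|\pi'\otimes P'-\pi'\otimes P\|\le2c_a\eta$. In the law $\pi'P'^{(k)}$, replace
the transitions $P'$ by $P$ one at a time, starting from the last. The state
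before the replaced transition always has law $\pi'$, so each replacement costs
at most $2c_a\eta$. Then replace $\pi'$ by $m$. This gives
$$
\|\pi'P'^{(k)}-mP^{(k)}\|\le(2k-1)c_a\eta .
$$
Add \eqref{eq:blocks} and apply $\ell$. The lemma follows, with $\rho'$ the
process generated by $(\Z,Q',\ell)$.
\end{proof}

For $\mu\in\Erg$, let $C_a(\mu)$ be the infimum of the numbers $\gamma$ for which
some $\rho\in\R_a$ satisfies $\limsup_n-\frac1n\log\rho(X_{1..n})\le\gamma$
$\mu$-a.s. Clearly $0\le C_a(\mu)\le\log|A|$.

\begin{lemma}[changing the null with $n$ does not help]\label{l:conv}
For every sequence $\rho_n\in\R_a$ and every $\mu\in\Erg$,
$$
\liminf_{n\to\infty}-\frac1n\log\rho_n(X_{1..n})\ge C_a(\mu)\qquad
\mu\text{-a.s.}
$$
\end{lemma}

This is a sample converse in the sense of Kieffer \cite{kie91}. It holds because
countably many models can be merged into one without increasing the force.

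\begin{proof}
We may assume that $\rho_1$ is the uniform i.i.d.\ process. Take models
$(\Z_j,Q_j,\ell_j)$ of the $\rho_j$, with force at most $a$, on disjoint spaces.
Fix $\epsilon\in(0,1)$ and put
$$
w_j:=\frac1{j(j+1)},\qquad\pi:=\sum_jw_j\pi_j,\qquad
Q:=(1-\epsilon)\sum_jw_jQ_j+\epsilon\,\pi\otimes\pi .
$$
Since $\pi\otimes\pi$ is symmetric, this model generates a process $\rho\in\R_a$.
At each step its chain restarts from $\pi$ with probability $\epsilon$, and
otherwise follows the current model.

For a word $x$ let
$$
c(x):=\min\sum_i-\log\big(\epsilon\,w_{|y_i|}\,\rho_{|y_i|}(y_i)\big),
$$
the minimum being over all ways of writing $x$ as a concatenation of nonempty
words $y_i$. Consider the event that the chain restarts exactly at the beginning
of $y_2,y_3,\dots$, and uses the model with index $|y_i|$ during $y_i$. It shows
that $\rho(x)\ge(1-\epsilon)^{|x|}e^{-c(x)}$.

We have $0\le c(x)\le|x|\log(2|A|/\epsilon)$ and $c(xy)\le c(x)+c(y)$. By
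Kingman's subadditive ergodic theorem \cite{kin}, $c(X_{1..n})/n$ converges
$\mu$-a.s.\ to a constant $\gamma$. Hence
$C_a(\mu)\le\gamma-\log(1-\epsilon)$. On the other hand,
$c(X_{1..n})\le-\log\rho_n(X_{1..n})-\log(\epsilon w_n)$, so the lower limit in
the statement is a.s.\ at least $\gamma$. Let $\epsilon\to0$ along a sequence.
\end{proof}

\smallskip
\noindent{\em Proof of Theorem~\ref{th:opt}.}
(i) Let $\rho\in\R_a$. By convexity of $\R_a$, the function
$s\mapsto D_n(U\|(1-s)\rho_n^*+s\rho)$ on $[0,1]$ is smallest at $s=0$. Its
derivative there is $1-\E_\rho V_n$, so $\E_\rho V_n\le1$. By Markov's
inequality,
\begin{equation}\label{eq:level}
\rho(\psi_a^\alpha(X_{1..n})=1)\le\frac\alpha{n(n+1)} .
\end{equation}
Summing over $n$ proves (i).

Now fix $\mu\in\Erg$, and write $C=C_a(\mu)$ and $h=h(\mu)$. We claim that
$$
\frac1n\min_{\rho\in\R_a}\E_\mu[-\log\rho(X_{1..n})]\to C .
$$
The lower bound follows from Lemma~\ref{l:conv}, applied to the minimizers, and
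Fatou's lemma. For the upper bound, take $\gamma>C$ and a process $\rho$ as in
the definition of $C$, and average $\rho$ with the uniform i.i.d.\ process. The
variables $-\frac1n\log\rho(X_{1..n})$ are then uniformly bounded, so the reverse
Fatou lemma applies. This proves the claim. Consequently $I_a(\mu)$ exists and
equals $C-h$.

(iii) By Lemma~\ref{l:closed}(ii) and continuity, $\phi$ is valid for all of
$\R_a$. Choose $\delta>0$ with $r>I_a(\mu)+2\delta$. By the definition of $C$ and
the Shannon--McMillan--Breiman theorem, there is $\rho\in\R_a$ such that
$\mu$-a.s., for all large $n$, we have $\rho(X_{1..n})\ge e^{-n(C+\delta)}$ and
$\mu(X_{1..n})\le e^{-n(h-\delta)}$. Hence $x=X_{1..n}$ eventually satisfies
\begin{equation}\label{eq:lr}
\mu(x)\le e^{n(I_a(\mu)+2\delta)}\rho(x).
\end{equation}
The words $x\in A^n$ that satisfy \eqref{eq:lr} and are rejected at level
$e^{-nr}$ have total $\mu$-probability at most $e^{n(I_a(\mu)+2\delta-r)}$. This
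is summable, and the Borel--Cantelli lemma gives (iii). (This change of measure
is the classical one for Bahadur slopes \cite{rag}.)

(ii) The process $U$ dominates a positive multiple of each of its Markov
components. Apply the ergodic theorem to the logarithms of their transition
probabilities, choose these close to the conditional probabilities of $\mu$, and
let the order grow. This gives $\limsup-\frac1n\log U(X_{1..n})\le h$ a.s.
Together with Lemma~\ref{l:conv} for the sequence $\rho_n^*$, it yields
$\liminf\frac1n\log V_n\ge C-h=I_a(\mu)$ a.s. The matching upper bound is (iii)
for the test $\psi_a$.

If $\mu\in\R_a$, then clearly $I_a(\mu)=0$. If $\mu\notin\R_a$, then, since
$\R_a$ is closed, there is $k$ with
$$
\Delta:=\min_{\rho\in\R_a}\sum_{B\in A^k}|\mu(B)-\rho(B)|>0 .
$$
Apply Lemma~\ref{l:stab} with $\lambda$ the law of $X_{1..n}$ under $\mu$, and
with $\rho$ minimizing $D_n(\mu\|\rho)$. By stationarity
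$\E_\lambda\nu(X_{1..n},B)=\mu(B)$. Letting $n\to\infty$, we get
$\Delta\le3kc_a\sqrt{2I_a(\mu)}$, so $I_a(\mu)>0$.
\qed

\smallskip
\noindent{\em Proof of Theorem~\ref{th:crit}.}
The family $\R_a\cap\Erg$ contains $H(\Lambda)$, and $\psi_a$ is consistent for
it, by Theorem~\ref{th:opt} if $a<\infty$ and trivially otherwise. Let
$H\supset H(\Lambda)$ have a consistent test. We must show that
$\R_a\cap\Erg\subset H$; the equivalences then follow at once. By
Lemmas~\ref{l:closed}(ii) and~\ref{l:nec}, it is enough to show that $\mu\in H$
whenever $\mu$ is generated by a positive model $(\Z,Q,\ell)$ with largest force
$b$, where $b<a$ or $b=a=0$.

Put $\theta(u):=\tanh(u/2)$, with $\theta(\infty)=1$. Choose $\kappa\in\Lambda$
with $w:=\kappa([b,\infty])>0$, and write $\kappa=w\kappa_1+(1-w)\kappa_2$ with
probability measures $\kappa_1,\kappa_2$, the first concentrated on $[b,\infty]$.
Then $\tau:=\int\theta\,d\kappa_1\ge\theta(b)$. Define
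$$
K_1:=\frac{Q+Q^\top}2+\frac{Q-Q^\top}{2\tau} .
$$
(If $\tau=0$, then $Q$ is symmetric, and we take $K_1:=Q$.) Since
$|Q-Q^\top|\le\theta(b)(Q+Q^\top)$, this is a probability measure. Its marginals
are equal, and
\begin{equation}\label{eq:K}
\tfrac{1+\tau}2K_1+\tfrac{1-\tau}2K_1^\top=Q .
\end{equation}

Add to $\Z$ a state $\partial$ with an arbitrary label, and call the result
$\Z'$. Let $K_2$ be the point mass at $(\partial,\partial)$, let $K_3$ be uniform
on $\Z'\times\Z'$, and put $\kappa_3:=\kappa$. For $\epsilon\in(0,1)$ set
$$
(w_1,w_2,w_3):=\big((1-\epsilon)w,\ (1-\epsilon)(1-w),\ \epsilon\big),
$$
so that $\sum_iw_i\kappa_i=\kappa$. Fix a Borel injection
$\iota:\{1,2,3\}\times[0,\infty]\to(0,1/2)$.

We define a model on $\Z'\times(\mathbb R/\mathbb Z)$, labelled by the first
coordinate. Draw $i$ with probabilities $w_i$. Given $i$, draw independently
$F\sim\kappa_i$, $(z,z')\sim K_i$ and a uniform $u\in\mathbb R/\mathbb Z$. Form
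the pair of states
$$
\big((z,u),\ (z',u+\iota(i,F))\big),
$$
and call its law $\tilde K$. Exchange the two states with probability
$(1-\theta(F))/2$, and call the resulting law $\tilde Q$. The two marginals of
$\tilde Q$ are equal, because this is so given $(i,F)$.

The increment of the second coordinate determines $(i,F)$, and also whether the
exchange took place. Thus $\tilde K$ and $\tilde K^\top$ live on disjoint sets,
and on the first of these sets
$$
\tilde Q=\tfrac{1+\theta(F)}2\tilde K,\qquad
\tilde Q^\top=\tfrac{1-\theta(F)}2\tilde K .
$$
The ratio is $e^F$, and on the second set it is $e^{-F}$. So the force
distribution of $\tilde Q$ is exactly $\kappa$.

Under $\tilde Q$, the second coordinate of the first state is independent of the
two first coordinates. Therefore the first coordinate of the chain is itself a
Markov chain. By \eqref{eq:K} its pair law is $w_1Q+w_2K_2+w_3K_3$, which charges
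all pairs. The generated process is thus ergodic, and belongs to $H(\Lambda)$. As
$\epsilon\to0$ it converges to $w\mu+(1-w)\xi$, where $\xi$ is a constant
process. Lemma~\ref{l:nec} gives $\mu\in H$.
\qed

\smallskip
\noindent{\em Proof of Theorem~\ref{th:tree}.}
Given a reversible model, draw the state at a root of $\T$ from $\pi$, and
propagate it independently along the edges with the kernel $P$. Since $Q$ is
symmetric, the resulting law does not depend on the root. The labels therefore
form an invariant colouring, which has the required law along the ray.

The converse is an argument of de Finetti type (compare \cite{ap,nw}). Let
$(Y_v)$ be invariant. Each automorphism $\sigma$ of $\T$ acts on bounded
functions of the colouring by substituting $Y_{\sigma v}$ for $Y_v$. This action
preserves products and expectations. For each term $t$ from the proof of
Lemma~\ref{l:closed}, we define variables $\xi_t(v)\in[0,1]$ such that $\sigma$
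takes $\xi_t(v)$ to $\xi_t(\sigma v)$ a.s. Put $\xi_g(v):=g(Y_v)$ and
$\xi_{st}(v):=\xi_s(v)\xi_t(v)$, and let
$$
\xi_{\mathsf Pt}(v):=\lim_{|J|\to\infty}\frac1{|J|}\sum_{u\in J}\xi_t(u)
\quad\text{in }L^2,
$$
where $J$ runs over finite sets of neighbours of $v$. The variables $\xi_t(u)$ at
these neighbours are exchangeable, so the averages over $J$ and $J'$ are at
squared $L^2$ distance at most $1/|J|+1/|J'|$. Hence the limit exists, does not
depend on the choice of the sets, and transforms as required.

Put $Z_v:=(Y_v,(\xi_t(v))_t)\in\Omega$, and let $Q$ be the law of $(Z_v,Z_u)$ for
adjacent $v,u$. It is symmetric, because an automorphism exchanges $v$ and $u$.
The expectation $\E\,\phi(Z_v)\xi_t(u)$ is the same for all neighbours $u$ of
$v$, so by averaging it equals $\E\,\phi(Z_v)\xi_{\mathsf Pt}(v)$. Thus $Q$ is
canonical.

In the same way, an automorphism fixing $v_1,\dots,v_i$ can move $v_{i+1}$ to any
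neighbour of $v_i$ other than $v_{i-1}$. So for every term $s$,
$$
\E\Big[\xi_s(v_{i+1})\prod_{j\le i}g_j(Y_{v_j})\Big]
=\E\Big[\xi_{\mathsf Ps}(v_i)\prod_{j\le i}g_j(Y_{v_j})\Big].
$$
Using this for $i=n-1,\dots,1$ gives $\E\prod_{j\le n}g_j(Y_{v_j})=\E\,\xi_t(v_1)$,
with $t$ as in \eqref{eq:word}. By \eqref{eq:word}, the reversible model $Q$
generates the process $Y_{v_1},Y_{v_2},\dots$
\qed

\smallskip
\noindent{\em Proof of Corollary~\ref{c:real}.}
Identify $A$ with a Borel subset of the compact space $\{0,1\}^\N$. For each
$j\le n$ apply $\psi_a$, at level $\alpha2^{-j}$, to the first $j$ digits of the
observations, and reject if one of these tests rejects. This test is valid. Let
$\mu$ be ergodic; then so are its truncations. If some truncation is outside
$\R_a$, the test a.s.\ rejects from some $n$ on. Otherwise the truncations,
padded with zeros, belong to $\R_a$ and converge weakly to $\mu$. By
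Lemma~\ref{l:closed}(i), $\mu$ then has a model with force at most $a$ and labels
in $\{0,1\}^\N$. Its labels lie in $A$ outside a null set, on which we may
redefine them. So $\mu\in\R_a$.
\qed

\smallskip
\noindent{\em Proof of Theorem~\ref{th:fin}.}
(i) Suppose that the event in question has probability greater than $\alpha$, and
let $\lambda$ be the law of $X_{1..n}$ conditioned on it. Then
$D_n(\lambda\|\rho)\le\log(1/\alpha)$. The process $\rho'$ of Lemma~\ref{l:stab}
satisfies $\E_{\rho'}f\le0$, so the $\lambda$-expectation of
$\sum_Bf(B)\nu(X_{1..n},B)$ is at most the threshold. But this sum exceeds the
threshold $\lambda$-a.s., a contradiction.

(ii) By Lemma~\ref{l:closed} we may assume that $\rho$ comes from a positive
reversible model. Define an operator on $L^2(\pi)$ by
$$
Tu(z):=\E[f(X_{1..k})u(Z_k)\mid Z_1=z].
$$
We show that $\|T\|\le6k^2$, by means of a Doob transform. Since $T$ has a
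nonnegative kernel, it suffices to bound $\langle v,Tu\rangle$ for nonnegative
unit vectors $u,v$. Put $\beta:=1-1/k$ and
$$
g:=\sum_{j\ge0}\beta^jP^j\max(u,v).
$$
Then $g>0$, $g\ge\max(u,v)$, $\beta Pg\le g$ and $\|g\|_2^2\le2k^2$. The
symmetric measure $\beta g(z)Q(z,z')g(z')/\|g\|_2^2$ therefore has marginal at
most $\tilde\pi:=g^2\pi/\|g\|_2^2$. Adding the missing mass on the diagonal, we
get a reversible model with stationary law $\tilde\pi$ and transition
probabilities at least $\beta P(z,z')g(z')/g(z)$. In it, the probability of a
path $z_{1..k}$ is at least $\beta^{k-1}g(z_1)g(z_k)/\|g\|_2^2$ times its
original probability. The assumption on $f$, applied to the new model, gives
$$
\langle v,Tu\rangle\le\langle g,Tg\rangle\le\beta^{1-k}\|g\|_2^2\le2ek^2\le6k^2 .
$$

The expectation of the product of $f$ over $j$ consecutive disjoint blocks is
$\langle1,(TP)^j1\rangle\le(6k^2)^j$. Split the indices $t$ into their $k$
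residue classes modulo $k$. By stationarity, the product of
$f(X_{t..t+k-1})/(6k^2)$ over each class has expectation at most 1. H\"older's
inequality completes the proof.
\qed

\smallskip
\noindent{\em Proof of Theorem~\ref{th:fast}.}
Call a function $f$ on $A^k$, $k\ge2$, {\em admissible} if its values are
positive rationals and $\max_{\rho\in\R_0}\E_\rho f<1$. We first show that an
algorithm can list the admissible functions.

Exhaust $\T$ by a computable increasing sequence of finite subtrees $\T_d$. Call
a distribution on the colourings of $\T_d$ locally invariant if every isomorphism
between two subtrees of $\T_d$ carries one marginal to the other. This is a
finite system of linear constraints. Invariant colourings satisfy it, since
isomorphisms between finite subtrees extend to automorphisms of $\T$. Conversely,
every limit point, as $d\to\infty$, of locally invariant distributions is
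invariant. By compactness and Theorem~\ref{th:tree}, the maximum of
$\E f(Y_{v_1},\dots,Y_{v_k})$ over locally invariant distributions decreases to
$\max_{\R_0}\E_\rho f$. So $f$ is admissible exactly when one of these rational
linear programs has value less than 1. Searching through all pairs $(f,d)$
produces a list $f_1,f_2,\dots$ of all admissible functions. Let $k_j$ be the
block length of $f_j$.

Given $X_{1..n}$, run this algorithm for $\lfloor\log n\rfloor$ elementary steps.
Let $\chi^\alpha$ reject if some $f_j$ listed by then satisfies
$$
\prod_{t=1}^{n-k_j+1}\frac{f_j(X_{t..t+k_j-1})}{6k_j^2}\ge(2^j/\alpha)^{k_j}.
$$
By Theorem~\ref{th:fin}(ii) and Markov's inequality, the test is valid. It forms
$O(\log n)$ products of at most $n$ rationals with $O(\log n)$ digits each. With
fast integer multiplication this takes time $n(\log n)^{O(1)}$.

Let $\mu\in\Erg$ and $0<r<I_0(\mu)$. Choose $k\ge2$ such that
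$D:=\min_{\R_0}D_k(\mu\|\rho)$ satisfies $D-\log(6k^2)>kr$, and let $\rho^\circ$
attain the minimum. Put $f(x):=\mu(x)/\rho^\circ(x)$ on $A^k$, with $f(x):=0$ if
$\mu(x)=0$. Differentiating as in the proof of Theorem~\ref{th:opt}(i) shows that
$\E_\rho f\le1$ on $\R_0$, while $\E_\mu\log f=D$. For $0<\delta<1/2$, any
rational-valued function within $\delta/2$ of $(1-2\delta)f+\delta$ is admissible
and is at least $(1-2\delta)f$. Taking $\delta$ small, we find $j$ with $k_j=k$
and
$$
\E_\mu\log f_j-\log(6k^2)>kr .
$$
By the ergodic theorem, $\mu$-a.s.\ the product for $f_j$ exceeds
$(2^je^{nr})^k$ for all large $n$. The test then rejects at all levels
$\alpha\ge e^{-nr}$.
\qed

\end{document}
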